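\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}

\begin{document}

\title{Weighted Envy-Freeable House Allocation:\\ A Complete Classification of Ranking Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the assignment of houses to agents with arbitrary weights, one house per agent. An allocation is weighted envy-freeable if subsidies can make it weighted envy-free. Dai et al.\ (2024) showed that such allocations may fail to exist and asked whether their existence can be decided efficiently. We show that the answer depends on how the agents' values for each house are ordered relative to their weights.

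Our main algorithm decides existence in polynomial time whenever an agent of larger weight values every house at least as much as an agent of smaller weight. The numbers of agents, houses and distinct weights are unrestricted. Under individual bounds on the subsidies, it finds an outcome that is best for all agents simultaneously, and it can also minimize the largest subsidy. It uses the recent polynomial-time algorithm for fixed points of maps that are nonexpansive in the maximum norm, and we show that this case contains mean-payoff games already with two weights. If every house is ordered the opposite way, a weighted envy-freeable allocation always exists. With two weights, the problem stays polynomial when houses of both kinds are mixed. These three cases are exhaustive in the following sense: among restrictions on the orders that are closed under deleting and duplicating agents, every one that is not confined to these cases gives an NP-hard problem.
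\end{abstract}

\section{Introduction}

In the house allocation problem, $m$ houses are available to $n\le m$ agents and every agent must receive exactly one. Envy-free allocations need not exist, although their existence can be tested in polynomial time~\cite{gan}. Money removes the obstacle. Any maximum-value matching becomes envy-free under suitable subsidies~\cite{halpern}, and the theory of assignment markets supplies lattices of solutions and auctions that find their extreme points~\cite{shapley,demange-gale,dgs}.

Applicants for housing often have unequal entitlements, for instance because their households differ in size. Weighted envy-freeness~\cite{chakraborty} accounts for this by comparing what agents receive per unit of weight. Dai, Chen, Wu, Xu and Zhang~\cite{dai} brought the notion to house allocation and found that money no longer suffices. With two identical houses and two agents, the heavier of whom values the houses more, no subsidies eliminate weighted envy. They decided existence for identical utility functions, for two types of agents, and for bi-valued instances with $m=n$ and polynomially many maximum matchings. The complexity of the general problem was their primary open question.

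Their counterexample is not an exotic instance. One expects a larger household to be willing to pay at least as much for a given home as a smaller one. Thus existence fails in the very setting that motivates weights, and this is where an algorithm is most needed. We give one, and then determine how far assumptions of this ordinal kind can be relaxed.

\subsection{Our Results}

Call a house \emph{rising} if an agent of larger weight always values it at least as much as an agent of smaller weight, and \emph{falling} if she always values it at most as much. Neither condition compares agents of equal weight, and neither restricts how an agent ranks different houses. We abbreviate weighted envy-free to WEF and weighted envy-freeable to WEFable.

\smallskip\noindent
\textbf{Result 1} (Theorem~\ref{thm:main}, Corollary~\ref{cor:rising})\textbf{.}
If all houses are rising, then in polynomial time we can decide whether a WEFable allocation exists and, if so, find a WEF outcome whose largest subsidy is minimum. Given an interval of permitted subsidies for each agent and house, we can also find a WEF outcome within these bounds that is best for all agents at once, or report that there is none within them.
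\smallskip

The same holds for arbitrary utilities when every house is earmarked for agents of one weight. As a consequence, unrestricted instances with $d\ge 2$ distinct weights can be solved in time $d^{O(n)}$ times a polynomial (Corollary~\ref{cor:fpt}).

The algorithm starts from an auction that lowers the agents' utilities by one unit at a time. We prove that a round of this auction is a monotone nonexpansive map. This lets us compute where the auction ends without running it, using a fixed-point algorithm discovered in 2026 (Theorem~\ref{thm:fixed-point}). The next result explains why we need so strong a tool.

\smallskip\noindent
\textbf{Result 2} (Theorem~\ref{thm:mpg})\textbf{.}
For any two fixed distinct weights, deciding the winner of a mean-payoff game reduces in logarithmic space to deciding whether a WEFable allocation exists when all houses are rising.
\smallskip

Any proof of Result 1 therefore gives a polynomial-time algorithm for mean-payoff games, a problem that was open for decades before 2026.

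\smallskip\noindent
\textbf{Result 3} (Theorems~\ref{thm:falling} and~\ref{thm:two})\textbf{.}
If all houses are falling, then a WEFable allocation always exists and is found by one matching computation. If there are two distinct weights and each house is rising or falling, then existence can be decided in polynomial time.
\smallskip

The first statement contains both the unweighted case and the case of identical utility functions. The second contains the two-type case of~\cite{dai}, but allows all $n$ utility functions to differ.

To state the classification, sort the agents by their value for a house and write down their weights in that order. A \emph{ranking domain} is a set of such words that is closed under deleting and duplicating letters. An instance belongs to it if every house has a word in the set.

\smallskip\noindent
\textbf{Result 4} (Theorem~\ref{thm:trichotomy})\textbf{.}
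Every ranking domain is of one of three kinds: all its instances admit WEFable allocations; or the existence problem contains mean-payoff games and is solved by Results 1 and 3; or the existence problem is strongly NP-hard. The kind is determined by the words of length at most three.
\smallskip

For example, take three weights $1,2,3$ and suppose that all houses order the three classes of agents in the same way. The order $321$ guarantees existence, the order $123$ is polynomial, and each of the other four orders is NP-complete. Allowing both $123$ and $321$ is also NP-complete, although the analogous problem with two weights is polynomial. In particular, no polynomial-time algorithm handles all instances unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Other Related Works}

Klein Elmalem et al.~\cite{elmalem} bound the subsidy needed for weighted envy-freeness when agents may receive any number of items, a setting in which WEFable allocations always exist. Liu and Xiao~\cite{liu} study a relaxed weighted notion for house allocation without money. With equal weights, minimizing the \emph{total} subsidy is NP-hard~\cite{choo}, even for binary utilities~\cite{dai26}. Since every house is then rising, the largest subsidy in Result 1 cannot be replaced by the total unless $\mathrm{P}=\mathrm{NP}$.

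For equal weights, outcomes that are optimal for all agents are classical~\cite{shapley,demange-gale}, and they have also been studied under bounds on payments~\cite{aggarwal}. Our auction round follows Demange, Gale and Sotomayor~\cite{dgs}, and its use of minimal Hall violators follows~\cite{gan,dai}. Deleting assignments that no solution can use is the method of~\cite{dai}.

The fixed-point algorithm rests on the extremal-price search of OpenAI. We use the version proved by Lu, Xiao and Fang~\cite{lu}; Comin~\cite{comin} describes the history, including Fearnley's version for contractions. A greatest feasible vector is computed for a different fair division problem in~\cite[Section 5.4]{chores}. The correspondence between mean-payoff games and max-min systems of inequalities is well known~\cite{akian}. What Result 2 adds is that weighted envy can express every such system.

\subsection{Organization of the Paper}

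Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:algorithm} gives the main algorithm, and Section~\ref{sec:falling} treats falling houses. Section~\ref{sec:lower} proves the lower bounds and assembles the classification. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $N$ of $n$ agents, a set $H$ of $m\ge n$ houses, weights $w_i>0$ and utilities $v_i(h)\ge 0$. All numbers are rationals written in binary. An \emph{allocation} $\bA=(A_i)_{i\in N}$ gives the agents distinct houses. An \emph{outcome} $(\bA,\bP)$ adds a subsidy $p_i\ge0$ for each agent. Inequalities and rounding of vectors are coordinatewise. We write $\one$ for the all-ones vector and $\one_S$ for the indicator vector of $S$.

\begin{definition}[WEF and WEFable~\cite{dai}]
An outcome is WEF if $(v_i(A_i)+p_i)/w_i\ge (v_i(A_j)+p_j)/w_j$ for all $i,j\in N$. An allocation is WEFable if it is part of a WEF outcome.
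\end{definition}

We call $u_j=(v_j(A_j)+p_j)/w_j$ the \emph{level} of agent $j$, and put
\[
c_h(j,i)=\frac{v_j(h)-v_i(h)}{w_j}.
\]
Agent $i$ does not envy agent $j$ exactly when
\begin{equation}\label{eq:level}
u_j-u_i\le c_{A_j}(j,i).
\end{equation}
A vector $u\in\mathbb{R}^N$ \emph{certifies} $\bA$ if \eqref{eq:level} holds for all $i,j$. Adding a large constant to all levels preserves \eqref{eq:level} and makes the subsidies $w_ju_j-v_j(A_j)$ nonnegative. This gives the following form of the characterization in~\cite{dai}.

\begin{observation}\label{obs:level}
An allocation $\bA$ is WEFable if and only if some vector certifies it. Equivalently, the complete digraph on $N$ with arc lengths $c_{A_j}(j,i)$ has no negative cycle. If $u$ certifies $\bA$ and $v_j(A_j)\le v_i(A_j)$, then $u_j\le u_i$, and the second inequality is strict if the first is.
\end{observation}

Adding the same constant to all utilities changes no $c_h(j,i)$. We may therefore use negative utilities in reductions.

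\begin{definition}[Rising and Falling Houses]
A house $h$ is rising if $w_i<w_j$ implies $v_i(h)\le v_j(h)$. It is falling if $w_i<w_j$ implies $v_i(h)\ge v_j(h)$.
\end{definition}

\begin{definition}[Ranking Domain]
A word of house $h$ is a sequence $w_{i_1}w_{i_2}\cdots w_{i_n}$, where $i_1,\dots,i_n$ is an ordering of $N$ with $v_{i_1}(h)\le\dots\le v_{i_n}(h)$. A ranking domain is a set $\cD$ of finite words over the positive rationals that is closed under deleting a letter and under replacing a letter $a$ by $aa$. An instance belongs to $\cD$ if every house has at least one word in $\cD$.
\end{definition}

Ties can give a house several words. A house is rising if and only if it has a nondecreasing word, and falling if and only if it has a nonincreasing word.

We use the following result as a black box.

\begin{theorem}[{\cite[Lemma 4]{lu}}]\label{thm:fixed-point}
Let $f:[-1,1]^n\to[-1,1]^n$ satisfy $\|f(x)-f(y)\|_\infty\le\|x-y\|_\infty$ for all $x,y$. Given an oracle that evaluates $f$ at dyadic points to a requested accuracy, a dyadic point $x$ with $\|f(x)-x\|_\infty\le2^{-q}$ can be found deterministically in time polynomial in $n$ and $q$. This bound includes the lengths of all queries and answers.
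\end{theorem}

\section{Computation of Weighted Envy-Free Outcomes without Inversions}\label{sec:algorithm}

We solve a problem slightly more general than the case of rising houses, because we need it in Section~\ref{sec:falling}.

\begin{definition}[Inversion-Free]
A set $E\subseteq N\times H$ of permitted assignments is inversion-free if $v_j(h)\le v_k(h)$ whenever $(j,h),(k,h)\in E$ and $w_j<w_k$.
\end{definition}

The set $N\times H$ is inversion-free exactly when all houses are rising. A set that permits each house to agents of only one weight is inversion-free for all utilities. Subsets of inversion-free sets are inversion-free.

Throughout this section we are given an inversion-free set $E$ and rationals $0\le a_{jh}\le b_{jh}$ for $(j,h)\in E$. An outcome is \emph{admissible} if $(j,A_j)\in E$ and $a_{jA_j}\le p_j\le b_{jA_j}$ for every $j$. In terms of levels, the bounds read $\lo(j,A_j)\le u_j\le\hi(j,A_j)$, where
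\[
\lo(j,h)=\frac{v_j(h)+a_{jh}}{w_j},\qquad \hi(j,h)=\frac{v_j(h)+b_{jh}}{w_j}.
\]
After multiplying all utilities and bounds by an integer of polynomial bit length, we may assume that all values of $c$, $\lo$ and $\hi$ are integers. Let $R$ be the maximum of $1$ and all values of $\hi$. Every admissible outcome has its levels in $[0,R]$.

\paragraph{General Idea.}
Imagine that all agents start at level $R$. In each round, as many agents as possible keep their levels and the others go down by one. Those who stay must be matched to houses that they can hold without being envied at the new levels. We show that there is a unique largest set of agents who can stay, and that the resulting update is monotone and nonexpansive. The only evident bound on the number of rounds is proportional to $nR$, which is exponential in the input length. We avoid the rounds by computing the greatest fixed point of the update directly. Lower bounds on subsidies would destroy monotonicity, so we enforce them in an outer loop that deletes assignments.

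\paragraph{The Algorithm.}
Given $y\in\mathbb{Z}^N$, house $h$ is \emph{open to $j$ at $y$} if
\[
(j,h)\in E,\qquad y_j\le\hi(j,h),\qquad\text{and}\qquad y_j-y_i\le c_h(j,i)\ \text{ for all } i\in N.
\]
A set $K\subseteq N$ is \emph{supported at} $u\in\mathbb{Z}^N$ if its agents can be matched to distinct houses that are open to them at $u-\one_{N\setminus K}$. Lemma~\ref{lem:largest} shows that there is a largest supported set $K(u)$. One round of the auction is the map
\begin{equation}\label{eq:T}
T(u)=\max\{u-\one_{N\setminus K(u)},\,-R\one\}.
\end{equation}
It depends on $E$. Let $B=\{-R,\dots,R\}^N$. The whole procedure is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Computing the Best Admissible WEF Outcome}\label{alg:main}
\KwIn{An instance, an inversion-free set $E$, and bounds $a_{jh},b_{jh}$;}
\KwOut{An admissible WEF outcome or ``No such outcome'';}
\While{true}{
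Compute the greatest fixed point $\bar u\in B$ of $T$ for the current set $E$\;
\If{$\bar u_j<0$ for some $j$}{\Return ``No such outcome''\;}
Find an allocation $\bA$ with $A_j$ open to $j$ at $\bar u$ for every $j$\;
\If{$\bar u_j\ge\lo(j,A_j)$ for every $j$}{\Return $\bA$ with subsidies $p_j=w_j\bar u_j-v_j(A_j)$\;}
Remove from $E$ every $(j,h)$ with $\lo(j,h)>\bar u_j$\;
}
\end{algorithm}

The absence of inversions is used only through the next lemma.

\begin{lemma}\label{lem:exchange}
If $h$ is open to $j$ at $y$ and open to $k$ at $y'$, then $y_j-y'_j\le y_k-y'_k$.
\end{lemma}
\begin{proof}
Adding the two relevant inequalities gives
\[
(y_j-y_k)+(y'_k-y'_j)\le c_h(j,k)+c_h(k,j)=\bigl(v_j(h)-v_k(h)\bigr)\Bigl(\frac1{w_j}-\frac1{w_k}\Bigr).
\]
The right-hand side is at most zero because $(j,h)$ and $(k,h)$ lie in an inversion-free set.
\end{proof}

\begin{lemma}\label{lem:largest}
For every $u\in\mathbb{Z}^N$ there is a supported set $K(u)$ that contains all sets supported at $u$. It can be computed in polynomial time.
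\end{lemma}
\begin{proof}
Start with $K=N$. Put $y=u-\one_{N\setminus K}$ and join each agent of $K$ to the houses open to her at $y$. If this bipartite graph has a matching that covers $K$, stop. Otherwise find an inclusion-minimal set $Z\subseteq K$ whose neighborhood satisfies $|\Gamma(Z)|<|Z|$, which takes polynomial time~\cite[Lemma 2.1]{gan}. Remove $Z$ from $K$ and repeat. After at most $n$ removals we stop at a supported set, possibly empty.

Let $K'$ be any supported set, with matching $(A'_k)_{k\in K'}$, and put $y'=u-\one_{N\setminus K'}$. We show that a removal preserves $K'\subseteq K$. Suppose that $K'\subseteq K$ and that $X=Z\cap K'$ is nonempty. We have $y\ge y'$, with equality on $K'$. Hence for each $k\in X$ the house $A'_k$ is open to $k$ at $y$, and it lies in $\Gamma(Z)$. It is not open at $y$ to any $j\in Z\setminus X$, since Lemma~\ref{lem:exchange} would then give $1=y_j-y'_j\le y_k-y'_k=0$. Therefore
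\[
|\Gamma(Z)|\ge|X|+|\Gamma(Z\setminus X)|\ge|X|+|Z\setminus X|=|Z|,
\]
where the second inequality uses the minimality of $Z$. This contradicts the choice of $Z$.
\end{proof}

Next we compare the rounds started from two different vectors.

\begin{lemma}\label{lem:monotone}
Let $u,u'\in\mathbb{Z}^N$ and let $r\ge0$ be an integer. If $u\le u'+r\one$, then $T(u)\le T(u')+r\one$.
\end{lemma}
\begin{proof}
Put
\[
K'=\{j\in K(u):u_j=u'_j+r\},\qquad y=u-\one_{N\setminus K(u)},\qquad y'=u'-\one_{N\setminus K'}.
\]
For $j\in K'$ we have $y_j=y'_j+r$. For $i\notin K'$, either $i\notin K(u)$ or $u_i\le u'_i+r-1$. In both cases $y_i\le u'_i+r-1=y'_i+r$.

Thus every $j\in K'$ satisfies $y'_j\le y_j$ and $y'_j-y'_i\le y_j-y_i$ for all $i$. So a house that is open to $j$ at $y$ is open to her at $y'$. Restricting the matching of $K(u)$ to $K'$ shows that $K'$ is supported at $u'$, and Lemma~\ref{lem:largest} gives $K'\subseteq K(u')$. Consequently
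\[
y\le y'+r\one\le u'-\one_{N\setminus K(u')}+r\one.
\]
Since $r\ge0$, the inequality survives the truncation at $-R$ in \eqref{eq:T}.
\end{proof}

Theorem~\ref{thm:fixed-point} returns an arbitrary approximate fixed point, whereas we need the greatest exact one. The distinction matters, as $-R\one$ is always a fixed point of $T$. We bridge the gap by combining two standard devices: interpolation by threshold rounding, as in the Lov\'asz extension~\cite{lovasz}, and discounting.

\begin{lemma}\label{lem:greatest}
The map $T$ has a greatest fixed point in $B$, and it can be computed in polynomial time.
\end{lemma}
\begin{proof}
For $x\in\mathbb{R}^N$ and real $t$, let $x^t=\lfloor x+t\one\rfloor$, and define
\[
\widehat T(x)=\int_0^1T(x^t)\,dt .
\]
Note that $\int_0^1x^t\,dt=x$ and that $\widehat T=T$ on $\mathbb{Z}^N$. On $[0,1)$ the map $t\mapsto x^t$ is piecewise constant with at most $n+1$ pieces. So $\widehat T$ can be evaluated exactly at a rational point in polynomial time.

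By Lemma~\ref{lem:monotone} with $r=0$, the map $\widehat T$ is monotone. By the same lemma with $r=1$, for $0\le\delta\le1$ we have
\[
\widehat T(x+\delta\one)=\int_\delta^1T(x^t)\,dt+\int_0^\delta T(x^t+\one)\,dt\le\widehat T(x)+\delta\one .
\]
Iterating extends this to all $\delta\ge0$. Hence
\begin{equation}\label{eq:sub}
x\le x'+\delta\one,\ \ \delta\ge0\quad\Longrightarrow\quad\widehat T(x)\le\widehat T(x')+\delta\one .
\end{equation}
In particular, $\widehat T$ is nonexpansive in the maximum norm. Also $-R\one\le T(u)\le u$ for $u\in B$, and $x^t\in B$ whenever $x\in[-R,R]^N$ and $0\le t<1$. So $\widehat T$ maps $[-R,R]^N$ into itself.

Let $\varepsilon=1/(12nR)$ and $G(x)=(1-\varepsilon)\widehat T(x)+\varepsilon R\one$. Apply Theorem~\ref{thm:fixed-point} to $z\mapsto G(Rz)/R$. In polynomial time we obtain $x\in[-R,R]^N$ with $\|G(x)-x\|_\infty\le\varepsilon/2$.

We first show that $x^t$ dominates every fixed point $u\in B$ of $T$ when $1/2\le t<1$. Let $\delta=\max_j(u_j-x_j)$. If $\delta>0$, then \eqref{eq:sub} gives
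\[
u\le(1-\varepsilon)u+\varepsilon R\one=G(u)\le G(x)+(1-\varepsilon)\delta\one\le x+\bigl(\varepsilon/2+(1-\varepsilon)\delta\bigr)\one .
\]
Thus $\delta\le\varepsilon/2+(1-\varepsilon)\delta$. In all cases, then, $\delta\le1/2$. As $u$ is integral, $u\le x^t$.

It remains to see that one of these vectors $x^t$ is a fixed point. Every coordinate of $x-\widehat T(x)$ is at most $\varepsilon/2+2\varepsilon R\le1/(4n)$. Therefore
\[
\int_0^1\sum_{j\in N}\bigl(x^t-T(x^t)\bigr)_j\,dt=\sum_{j\in N}\bigl(x-\widehat T(x)\bigr)_j\le\frac14 .
\]
The integrand is a sum of nonnegative integers, so it vanishes for some $t\in[1/2,1)$. The corresponding $x^t$ is the greatest fixed point, and we find it by testing at most $n+1$ candidates.
\end{proof}

We can now prove the main theorem of this section.

\begin{theorem}\label{thm:main}
If $E$ is inversion-free, Algorithm~\ref{alg:main} decides in polynomial time whether an admissible WEF outcome exists. If one does, the algorithm returns an admissible WEF outcome in which every agent's utility is at least her utility in any other.
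\end{theorem}
\begin{proof}
Call an outcome a \emph{solution} if it is WEF and admissible for the original input. We maintain the invariant that every solution uses only assignments of the current set $E$.

Consider an iteration, and let $u$ be the level vector of a solution with allocation $\bA'$. Since $c$ and $\hi$ are integral, $A'_j$ is open to $j$ at $\lceil u\rceil$ for every $j$. Thus $N$ is supported at $\lceil u\rceil\in B$, and $\lceil u\rceil$ is a fixed point of $T$. It follows that
\begin{equation}\label{eq:dominate}
0\le u\le\bar u .
\end{equation}
A negative answer is therefore correct. Moreover, no solution uses an assignment with $\lo(j,h)>\bar u_j$, so the removal preserves the invariant.

If $\bar u\ge0$, then $T(\bar u)=\bar u$ forces $K(\bar u)=N$, so the required allocation $\bA$ exists and is found by bipartite matching. The vector $\bar u$ certifies $\bA$ and respects the upper bounds. If it also respects the lower bounds, the returned outcome is a solution, and by \eqref{eq:dominate} it is best for every agent. Otherwise at least one assignment is removed. There are at most $nm+1$ iterations, and each takes polynomial time by Lemma~\ref{lem:greatest}.
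\end{proof}

\begin{corollary}\label{cor:rising}
Let $E$ be inversion-free; for example, let all houses be rising and $E=N\times H$. In polynomial time we can decide whether some WEFable allocation uses only assignments of $E$. If so, we can find a WEF outcome that minimizes $\max_jp_j$ among those that use only assignments of $E$.
\end{corollary}
\begin{proof}
Let $D=\max_{i,h}v_i(h)/\min_iw_i$. By \eqref{eq:level}, the coordinates of a certifying vector differ by at most $D$. Shifting its smallest coordinate to $D$ gives subsidies $0\le p_j\le2Dw_j$. So existence is decided by Theorem~\ref{thm:main} with $a_{jh}=0$ and $b_{jh}=2Dw_j$.

Let $\Lambda$ be a common denominator, of polynomial bit length, of all weights and all ratios $v_i(h)/w_j$. Rounding levels down to multiples of $1/\Lambda$ preserves \eqref{eq:level} and the nonnegativity of subsidies, and it increases no subsidy. Hence the minimum of $\max_jp_j$ is attained and is a multiple of $1/\Lambda^2$. We find it by binary search on a common value of all $b_{jh}$.
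\end{proof}

Earmarking the houses extends the algorithm to all instances, at a cost that is exponential only in the number of agents.

\begin{corollary}\label{cor:fpt}
For arbitrary utilities and $d\ge2$ distinct weights, the existence of a WEFable allocation can be decided in time $d^{O(n)}$ times a polynomial in the input length.
\end{corollary}
\begin{proof}
Encode the weights by distinct strings of $r=\lceil\log_2d\rceil$ bits. Naor, Schulman and Srinivasan~\cite{naor} construct, in time $2^{O(nr)}\mathrm{poly}(mr)$, a family of strings of length $mr$ in which every pattern appears on every set of $nr$ positions. Read each string as an $r$-bit label for each house, and permit $(j,h)$ when the label of $h$ encodes $w_j$. Each resulting set is inversion-free, and every allocation is contained in one of them. Apply Corollary~\ref{cor:rising} to each.
\end{proof}

\section{Weighted Envy-Freeable Allocations with Falling Houses}\label{sec:falling}

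Falling houses can create inversions, so the previous section does not apply to them directly. They turn out to help existence.

\subsection{All Houses Are Falling}

We replace utilities by scores for which an optimal matching is WEFable. The construction is in the spirit of Myerson's payment formula~\cite{myerson}.

\begin{lemma}\label{lem:scores}
For every falling house $h$ we can compute in polynomial time scores $s(i,h)$, $i\in N$, such that
\begin{equation}\label{eq:score}
s(j,h)-s(i,h)\le c_h(j,i)
\end{equation}
for all $i,j$, and $s(j,h)\ge s(i,h)$ whenever $w_j<w_i$.
\end{lemma}
\begin{proof}
Number the agents so that $v_1(h)\le\dots\le v_n(h)$ and $w_1\ge\dots\ge w_n$. Define
\[
s(j,h)=\sum_{t=2}^{j}\frac{v_t(h)-v_{t-1}(h)}{w_t}.
\]
The scores are nondecreasing in $j$, which gives the second claim. If $i<j$, the terms with $i<t\le j$ have denominators at least $w_j$, so $s(j,h)-s(i,h)\le(v_j(h)-v_i(h))/w_j$. If $i>j$, the terms with $j<t\le i$ have denominators at most $w_j$, so $s(i,h)-s(j,h)\ge(v_i(h)-v_j(h))/w_j$. Both are \eqref{eq:score}.
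\end{proof}

\begin{lemma}\label{lem:matching}
Let $s$ be any scores, and suppose that $\bA$ maximizes $\sum_js(j,A_j)$ among the allocations that use the same houses. If \eqref{eq:score} holds with $h=A_j$ for all $i,j$, then $\bA$ is WEFable.
\end{lemma}
\begin{proof}
For a simple cycle $j_0,j_1,\dots,j_k=j_0$ we have
\[
\sum_{t<k}c_{A_{j_t}}(j_t,j_{t+1})\ge\sum_{t<k}\bigl(s(j_t,A_{j_t})-s(j_{t+1},A_{j_t})\bigr)\ge0,
\]
because passing the houses along the cycle cannot increase the total score. Now use Observation~\ref{obs:level}.
\end{proof}

\begin{theorem}\label{thm:falling}
Any $n$ falling houses can be assigned to the agents so that the allocation is WEFable. Such an assignment can be computed in polynomial time.
\end{theorem}
\begin{proof}
Take a perfect matching of maximum total score for the scores of Lemma~\ref{lem:scores}, and apply Lemma~\ref{lem:matching}.
\end{proof}

\subsection{Two Weights with Rising and Falling Houses}

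Now let the agents be divided into \emph{small} agents $N_S$ of weight $w_S$ and \emph{large} agents $N_L$ of weight $w_L>w_S$. Let $H_f$ be the set of falling houses, and assume that every other house is rising. We distinguish two cases according to whether $H_f$ could accommodate all small agents.

\begin{lemma}\label{lem:many}
If $|H_f|\ge|N_S|$, then a WEFable allocation exists and can be computed in polynomial time.
\end{lemma}
\begin{proof}
Choose $n$ houses, at least $|N_S|$ of them in $H_f$. Use the scores of Lemma~\ref{lem:scores} on $H_f$, and put $s(i,h)=v_i(h)/w_L$ for $h\notin H_f$. Compute a perfect matching of maximum total score.

If a small agent holds a house outside $H_f$, then by counting some large agent holds a house of $H_f$. Swapping the two houses lowers the score of neither, so the matching remains optimal. After at most $|N_S|$ swaps, every chosen house outside $H_f$ is held by a large agent, for whom \eqref{eq:score} holds with equality. Lemma~\ref{lem:matching} applies.
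\end{proof}

\begin{lemma}\label{lem:few}
If $|H_f|<|N_S|$ and a WEFable allocation exists, then there is one in which no large agent holds a house of $H_f$.
\end{lemma}
\begin{proof}
Let $u$ certify $\bA$, and suppose that a large agent $k$ has $A_k\in H_f$. It suffices to construct a WEFable allocation with one fewer such agent.

The set $J=\{j\in N_S:A_j\notin H_f\}$ is nonempty. By Observation~\ref{obs:level}, the level of each $j\in J$ is at most that of every large agent, and $u_k$ is at most the level of every small agent. Hence $k$ and all agents of $J$ have the minimum level $\mu=\min_iu_i$.

Consider the digraph on $N_S$ with an arc of length $c_{A_i}(i,l)$ from each $i\in N_S\setminus J$ to each other $l\in N_S$. It has no negative cycle. For $i\in N_S\setminus J$, let $u'_i$ be $\mu$ plus the distance from $i$ to $J$. For all other agents let $u'_i=u_i$. Summing \eqref{eq:level} along a shortest path shows that $u'\ge u$.

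Call a small agent a \emph{top bidder} for $h$ if she maximizes $v_i(h)/w_S-u'_i$ over $i\in N_S$. Equivalently, $i$ is a top bidder if $u'_i-u'_l\le c_h(i,l)$ for all $l\in N_S$. By the triangle inequality for distances, each $i\in N_S\setminus J$ is a top bidder for $A_i$. If $(i,l)$ is an arc of a shortest path to $J$, then $u'_i-u'_l=c_{A_i}(i,l)$, so $l$ is a top bidder for $A_i$ as well.

Choose a top bidder $i_0$ for $A_k$ and a simple shortest path $i_0,\dots,i_t$ to $J$, with $t=0$ if $i_0\in J$. Write $j=i_t$. Give $A_k$ to $i_0$, give $A_{i_r}$ to $i_{r+1}$ for $0\le r<t$, and give $A_j$ to $k$. We check that $u'$ certifies the new allocation by considering three kinds of holders.

\begin{itemize}
\item A small agent $i$ who now holds $h\in H_f$ is a top bidder for it, so no small agent envies her. For a large agent $l$ we have $u'_l\ge\mu=u'_j$ and $v_l(h)\le v_j(h)$. Thus $u'_i-u'_l\le u'_i-u'_j\le c_h(i,j)\le c_h(i,l)$.
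\item Agent $k$ now holds the rising house $h=A_j$. For every $i$,
\[
u'_k-u'_i\le\mu-u_i\le\min\Bigl\{0,\frac{v_j(h)-v_i(h)}{w_S}\Bigr\}\le\frac{v_j(h)-v_i(h)}{w_L}\le c_h(k,i).
\]
\item Every remaining agent keeps her house and her level, and no level has decreased. So nobody envies her.
\end{itemize}
Agent $k$ has left $H_f$ and no other large agent has moved.
\end{proof}

\begin{theorem}\label{thm:two}
If there are two distinct weights and every house is rising or falling, then in polynomial time we can decide whether a WEFable allocation exists and, if so, compute one.
\end{theorem}
\begin{proof}
If $|H_f|\ge|N_S|$, use Lemma~\ref{lem:many}. Otherwise, by Lemma~\ref{lem:few} we may restrict the assignments to $E=(N_S\times H)\cup(N_L\times(H\setminus H_f))$. Every house that is permitted to agents of both weights is rising. So $E$ is inversion-free and Corollary~\ref{cor:rising} applies.
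\end{proof}

\section{Lower Bounds and the Classification}\label{sec:lower}

Both lower bounds come from one construction, in which an agent's choice of house selects a set of difference constraints.

\subsection{Encoding Constraints by Rising Houses}

An \emph{option system} consists of two disjoint nonempty sets $N_1,N_2$, called sides, an integer $C\ge1$, and a nonempty finite set of options for each $j\in N_1\cup N_2$. An option $o$ of $j$ has an integer entry $o(i)\in[-C,C]$ for every $i$ on the side opposite to $j$. A \emph{solution} is a real vector $x$, together with an option $o_j$ of each $j$, such that
\begin{equation}\label{eq:option}
x_j-x_i\le o_j(i)\qquad\text{whenever $i$ and $j$ are on opposite sides.}
\end{equation}

Fix distinct weights $\alpha$ and $\beta$. We turn the system into an instance in which the agents of $N_1$ have weight $\alpha$ and those of $N_2$ have weight $\beta$. Put
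\[
g=\frac{6C\max\{\alpha,\beta\}}{\beta-\alpha},\qquad
\lambda_i=\begin{cases}0,&i\in N_1,\\ g,&i\in N_2.\end{cases}
\]
Extend each option $o$ of $j$ by $o(j)=0$ and by $o(i)=3C$ for the other agents $i$ on the side of $j$. For this option create a house $h_o$, \emph{owned} by $j$, with
\begin{equation}\label{eq:gadget}
v_i(h_o)=w_j\bigl(\lambda_i-\lambda_j-o(i)\bigr)\qquad\text{for all } i\in N_1\cup N_2 .
\end{equation}
There are at least as many houses as agents.

\begin{lemma}\label{lem:gadget}
The instance has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every agent on the heavier side values every house strictly more than every agent on the lighter side.
\item If $x$ and $(o_j)$ form a solution, then $x+\lambda$ certifies the allocation $A_j=h_{o_j}$.
\item Suppose that agents $k$ and $l$ on opposite sides hold houses $h_o$ and $h_{o'}$, and that neither envies the other at levels $u$. Then each owns the house she holds, and $x=u-\lambda$ satisfies $x_k-x_l\le o(l)$ and $x_l-x_k\le o'(k)$.
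\end{enumerate}
In particular, a WEFable allocation exists if and only if the system has a solution.
\end{lemma}
\begin{proof}
(a) The values for $h_o$ are ordered as the numbers $\lambda_i-o(i)$. On the heavier side $\lambda$ is larger by $|g|\ge6C$, while all $o(i)$ lie in $[-C,3C]$.

(b) For an option $o$ of $j$ we have $c_{h_o}(j,i)=\lambda_j-\lambda_i+o(i)$. So we need $x_j-x_i\le o_j(i)$ for all $i\ne j$. On opposite sides this is \eqref{eq:option}. That inequality also shows that coordinates of $x$ on opposite sides differ by at most $C$. Coordinates on the same side therefore differ by at most $2C\le3C$.

(c) Let $j$ own $h_o$. Since $l$ does not envy $k$, \eqref{eq:level} and \eqref{eq:gadget} give
\[
x_k-x_l\le\frac{(w_j-w_k)(\lambda_k-\lambda_l)+w_j\bigl(o(l)-o(k)\bigr)}{w_k}.
\]
If $j=k$, the right-hand side is $o(l)\le C$. If $j$ is another agent on the side of $k$, it is $o(l)-3C\le-2C$. If $j$ is on the side of $l$, the first term of the numerator is $-6C\max\{\alpha,\beta\}$ and the second is at most $4C\max\{\alpha,\beta\}$, so the right-hand side is again at most $-2C$. The symmetric bounds hold for $x_l-x_k$. As the two differences sum to zero, both agents own their houses, and the stated inequalities follow.
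\end{proof}

\subsection{Rising Houses Express Mean-Payoff Games}

A \emph{mean-payoff game} is a digraph without sinks whose vertices are divided between players Max and Min, with an integer reward $r(j,i)$ on each edge and a start vertex $s$. The players move a token, and Max wins if she can keep the limiting average reward nonnegative. By positional determinacy~\cite{ehrenfeucht}, she wins if and only if she can keep one outgoing edge at each of her vertices, and discard the rest, so that no negative cycle is reachable from $s$.

\begin{theorem}\label{thm:mpg}
Fix distinct positive rationals $\alpha,\beta$. Deciding whether Max wins a mean-payoff game reduces in logarithmic space to deciding whether a WEFable allocation exists in an instance with weights $\alpha,\beta$ in which all houses are rising.
\end{theorem}
\begin{proof}
Let the game have $\nu$ vertices, let the integer $\rho\ge1$ bound the absolute rewards, and put $C=2\nu\rho$. Let $N_1$ be the vertex set, and let $N_2$ contain a copy $j'$ of each vertex $j$. The options are as follows, with all unspecified entries equal to $C$.
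\begin{itemize}
\item A copy $j'$ has one option, with entry $0$ at $j$.
\item A vertex $j$ of Max has an option for each edge $(j,i)$, with entry $r(j,i)$ at $i'$.
\item A vertex $j$ of Min has an option with entry $r(j,i)$ at $i'$ for all edges $(j,i)$ simultaneously.
\item Every vertex also has an \emph{escape} option, with entry $-\nu\rho$ at $s'$.
\end{itemize}

Suppose that Max wins, and fix a winning choice of edges. For a vertex $j$ reachable from $s$, let $x_j$ be the least total reward of a path from $j$ in the remaining graph, the empty path included. Then $-(\nu-1)\rho\le x_j\le0$, and $x_j-x_i\le r(j,i)$ on every remaining edge out of $j$. These vertices take the options given by their remaining edges. Every other vertex escapes and gets $x_j=x_s-\nu\rho$. Finally put $x_{j'}=x_j$. All coordinates lie in $[-C,0]$, so the unspecified entries are respected and we have a solution.

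Conversely, take a solution. Since $x_{i'}\le x_i$, each edge $(j,i)$ of a chosen option satisfies $x_j-x_i\le r(j,i)$, and each escaping vertex $j$ satisfies $x_j\le x_s-\nu\rho$. A vertex $j$ that is reachable from $s$ along edges of chosen options has $x_s\le x_j+(\nu-1)\rho$, so it does not escape. Every cycle of such edges has nonnegative reward. The chosen options therefore give Max a winning choice of edges.

Lemma~\ref{lem:gadget} turns the system into the required instance. Each utility is obtained by a fixed number of additions and multiplications, so logarithmic space suffices.
\end{proof}

\subsection{Three NP-Hard Patterns}

We now add a third group of agents, who occupy a prescribed number of the houses of a marked set. This imposes a cardinality constraint on the choice of options, which is enough for NP-hardness.

\begin{lemma}\label{lem:hard}
Suppose that a ranking domain $\cD$ contains one of the following.
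\begin{description}
\item[Peak:] a word $\beta\alpha\zeta$ with $\alpha>\beta$ and $\alpha>\zeta$.
\item[Valley:] a word $\zeta\alpha\beta$ with $\alpha<\zeta$ and $\alpha<\beta$.
\item[Two-way triple:] both words $\zeta\alpha\beta$ and $\beta\alpha\zeta$, where $\zeta<\alpha<\beta$.
\end{description}
(In the first two cases $\beta=\zeta$ is allowed.) Then it is NP-hard to decide whether an instance of $\cD$ has a WEFable allocation, even if all weights and utilities come from a fixed finite set.
\end{lemma}
\begin{proof}
We reduce from \textsc{Vertex Cover}~\cite{karp}. We are given a graph $(V,F)$ with $F\ne\emptyset$ and an integer $1\le\kappa<|V|$, and we ask for a vertex cover of size at most $\kappa$.

\smallskip\noindent\emph{Construction.}
Form an option system with $N_1=V$, $N_2=F$ and $C=1$. Each vertex has an option \emph{in}, with all entries $1$, and an option \emph{out}, with all entries $-1$. Each edge has an option for each endpoint $y$, with entry $0$ at $y$ and $1$ elsewhere. Build the instance \eqref{eq:gadget} with weights $\alpha$ and $\beta$. Call the $|V|$ houses of the \emph{in} options \emph{marked}. Agents of $N_1$ value a marked house at $0$ or $-3\alpha$. In the two-way case only, lower the value of every marked house for every agent of $N_2$ from $\alpha(g-1)$ to $-4\alpha$.

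Let $M\ge|g|+1$ be an integer that bounds the absolute values of all utilities so far. It can be chosen to depend only on $\alpha$ and $\beta$. Add a set $N_3$ of $|V|-\kappa$ agents of weight $\zeta$. They value marked houses at $\tau$ and unmarked houses at $\tau'$, as in Table~\ref{tab:hard}. There $L>M$ is a sufficiently large integer; every condition imposed on it below depends only on $\alpha,\beta,\zeta$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c}
&$\tau$&$\tau'$&order on marked houses&order on unmarked houses\\\hline
peak&$L$&$M+1$&$N_2<N_1<N_3$&$N_2<N_1<N_3$\\
valley&$-L$&$-L^2$&$N_3<N_1<N_2$&$N_3<N_1<N_2$\\
two-way&$L$&$-M-1$&$N_2<N_1<N_3$&$N_3<N_1<N_2$
\end{tabular}
\caption{Utilities of the third group, and the order of the groups by value.}\label{tab:hard}
\end{table}

The orders in the table follow from Lemma~\ref{lem:gadget}(a) and the choices just made. Each house thus has a word obtained from one of the given words by duplicating letters, and the instance belongs to $\cD$. It has $2|V|+|F|-\kappa$ agents and $2|V|+2|F|$ houses, and its utilities come from a fixed finite set.

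\smallskip\noindent\emph{From a cover to an allocation.}
Let $X$ be a vertex cover, enlarged to size exactly $\kappa$. Vertices of $X$ choose \emph{in} and get $x_y=0$. Other vertices choose \emph{out} and get $x_y=-1$. Each edge $e$ chooses an endpoint in $X$ and gets $x_e=0$. This is a solution of the option system. By Lemma~\ref{lem:gadget}(b), there is no envy within $N_1\cup N_2$ at the levels $u=x+\lambda$, which satisfy $|u_i|\le M$. The change made in the two-way case creates no envy, since it lowers values only for houses that the agents concerned do not hold.

Give the remaining $|V|-\kappa$ marked houses to $N_3$, all at the level $\theta=\frac12(\tau/\alpha+\tau/\zeta)$. These agents do not envy each other. By \eqref{eq:level}, the other constraints involving them are
\begin{align*}
v_i(h)/\zeta-u_i&\le\tau/\zeta-\theta&&\text{if $i\in N_1\cup N_2$ and an agent of $N_3$ holds $h$,}\\
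u_i-v_i(A_i)/\alpha&\le\theta-\tau/\alpha&&\text{if $i\in N_1$ holds a marked house,}\\
u_i-v_i(A_i)/w_i&\le\theta-\tau'/w_i&&\text{if $i\in N_1\cup N_2$ holds an unmarked house.}
\end{align*}
The left-hand sides are bounded independently of $L$ and of the graph. In all three cases $\tau/\zeta-\tau/\alpha$ is a positive multiple of $L$, so the first two right-hand sides tend to $+\infty$ with $L$. The third does too. In the peak and two-way cases $\theta\to+\infty$ and $\tau'$ is constant, and in the valley case it equals $L^2/w_i-O(L)$. So the allocation is WEFable for large $L$.

\smallskip\noindent\emph{From an allocation to a cover.}
Let $u$ certify an allocation, and let $X$ be the set of vertices that hold marked houses. It suffices to show that $X$ is a vertex cover and that all agents of $N_3$ hold marked houses, since the latter gives $|X|\le\kappa$.

Call a house \emph{unchanged} if its values for $N_1\cup N_2$ are still given by \eqref{eq:gadget}. Lemma~\ref{lem:gadget}(c) has the following consequence.
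\begin{itemize}
\item[($*$)] If an edge $e$ and at least one vertex hold unchanged houses, then $e$ holds her own house for some endpoint $y$, and $y\in X$.
\end{itemize}
The first part is immediate. If $y$ held an unmarked house, that house would be unchanged, so it would be her own \emph{out} house. We would get $x_y-x_e\le-1$ and $x_e-x_y\le0$, which is impossible.

In the peak and valley cases all houses are unchanged, so $X$ is a cover by ($*$). In particular it contains some vertex $y$. If an agent $z\in N_3$ held an unmarked house, adding the two constraints between $y$ and $z$ would give
\[
0\le\frac{M-\tau}{\alpha}+\frac{\tau'+M}{\zeta}.
\]
In both cases the right-hand side is negative for large $L$. So $N_3$ holds only marked houses.

In the two-way case we use the strict orders of Table~\ref{tab:hard} and Observation~\ref{obs:level}. Suppose that $z\in N_3$ holds an unmarked house. Then $u_z<u_i$ for all $i\in N_1\cup N_2$. No such $i$ holds a marked house, since that would give $u_i<u_z$. Hence all of $N_1\cup N_2$ hold unchanged houses and $X=\emptyset$, contradicting ($*$). So $N_3$ holds only marked houses, and $|X|\le\kappa<|V|$. Some vertex $y_0$ therefore holds an unmarked house, and $u_{y_0}<u_e$ for every edge $e$. No edge $e$ holds a marked house, since that would give $u_e<u_{y_0}$. Now ($*$) applies to every edge and shows that $X$ is a cover.
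\end{proof}

A peak with $\beta=\zeta$ uses two weights, and the reduction has $O(|V|+|F|)$ agents. Under the Exponential Time Hypothesis, \textsc{Vertex Cover} has no $2^{o(|V|+|F|)}$-time algorithm~\cite{ipz}. Under that hypothesis, the factor $2^{O(n)}$ that Corollary~\ref{cor:fpt} gives for two weights cannot be improved to $2^{o(n)}$.

\subsection{The Trichotomy}

Call a word \emph{monotone} if it is nondecreasing or nonincreasing. Combining the algorithms with the lower bounds gives the classification.

\begin{theorem}\label{thm:trichotomy}
Let $\cD$ be a ranking domain.
\begin{enumerate}[label=(\alph*)]
\item If all words of $\cD$ are nonincreasing, then every instance of $\cD$ has a WEFable allocation, and one can be computed in polynomial time.
\item Suppose that all words of $\cD$ are monotone, that $\cD$ contains a word $ab$ with $a<b$, and that it contains no two-way triple. Then some instances of $\cD$ have no WEFable allocation. In polynomial time we can decide whether an instance of $\cD$ has one and, if so, compute one. Mean-payoff games reduce to this decision problem in logarithmic space.
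\item In every other case, deciding whether an instance of $\cD$ has a WEFable allocation is strongly NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) All houses are falling, so Theorem~\ref{thm:falling} applies.

(b) Every house of an instance of $\cD$ is rising or falling. If all are rising or all are falling, use Corollary~\ref{cor:rising} or Theorem~\ref{thm:falling}. Otherwise one house has a nondecreasing word in $\cD$ and another has a nonincreasing word in $\cD$. If the instance had three distinct weights, deleting letters from these two words would give a two-way triple. With a single weight all houses would be rising. So there are exactly two weights, and Theorem~\ref{thm:two} applies.

Since $ab\in\cD$, every instance with weights $a,b$ and only rising houses belongs to $\cD$. Theorem~\ref{thm:mpg} then gives the reduction, and applying it to a game that Max loses gives an instance with no WEFable allocation.

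(c) Here $\cD$ contains a two-way triple or a word that is not monotone. In the latter case, merge equal adjacent letters of that word. The result has an ascent next to a descent, so $\cD$ contains a peak or a valley. Lemma~\ref{lem:hard} applies.
\end{proof}

By Observation~\ref{obs:level} the existence problem lies in NP. In case (c) it is therefore NP-complete whenever membership of an instance in $\cD$ can be tested in polynomial time, as it can in the examples of the introduction.

\section{Conclusion and Open Problems}\label{sec:conclusion}

For every ranking domain we have determined whether subsidies can always achieve weighted envy-freeness, and whether it is easy or NP-hard to tell when they can. When heavier agents value the houses more, existence may fail. Yet, under bounds on the subsidies, there is still a WEF outcome that is best for everybody whenever there is one at all, and it can be found in polynomial time.

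The polynomial inherited from Theorem~\ref{thm:fixed-point} has a very large degree, and by Theorem~\ref{thm:mpg} a much faster algorithm for rising houses would also be a fast algorithm for mean-payoff games. When $R$ is small, one can avoid Theorem~\ref{thm:fixed-point}: iterating $T$ from $R\one$ reaches the greatest fixed point within $2nR$ rounds.

Three questions remain. Our reductions leave some houses unassigned, so the classification may change under the restriction $m=n$, which is the setting of rent division. The bound in Corollary~\ref{cor:fpt} becomes $2^{O(n\log n)}$ when all weights differ, and we do not know whether $2^{O(n)}$ is possible there. Finally, it would be interesting to characterize the restrictions on utilities under which WEF outcomes can be produced by a strategyproof mechanism.

\end{document}
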